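# Exact resilience to heralded loss can erase an exponential query speedup of quantum-enhanced Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-enhanced Markov chain Monte Carlo remains unbiased on a noisy device as long as the errors leave its proposal symmetric. Orfi and Sels showed that unital proposals give no speedup on an unstructured problem. We prove a bound that rests on noise resilience instead of unitality, on a problem where an exponential speedup exists. We construct black-box classical and mixing Hamiltonians on $N$ spins for which the standard quench has a constant spectral gap. Consider any reversible hybrid chain that makes $T$ queries per step, in arbitrary circuits. If it stays unbiased under every memoryless pattern of heralded loss below some positive rate, its average gap on these instances is $O(NT^2\,2^{-N/2})$. For polynomial $T$ this is the exponent of the uniform classical chain. The loss is worst-case, meaning that it may depend on the instance, the circuit and the outcome. At a fixed loss rate $\epsilon$, no sampler with polynomially many queries $T$ has worst-case error below order $\epsilon/T^2$. A second construction gives an inverse-polynomial error bound when the classical energy is the only black box.

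*Introduction.* Quantum processors can sample from distributions that are believed to be classically hard [1]. For such samples to be useful in statistical physics, their distribution must be known in spite of hardware errors. The usual target is the Boltzmann distribution of a classical Hamiltonian $H_c$ on $N$ spins,
$$
\pi(x)=\frac{e^{-\beta H_c(x)}}{\mathcal Z},\qquad \mathcal Z=\sum_x e^{-\beta H_c(x)}. \tag{1}
$$

The algorithm of Layden et al. [2] proposes a move from $x$ to $y$ with probability
$$
Q(y|x)=\big|\langle y|e^{-i(H_c+hH_{\rm mix})t}|x\rangle\big|^2 \tag{2}
$$
and accepts it by the Metropolis rule. Errors that keep $Q$ symmetric leave $\pi$ exactly stationary. Orfi and Sels [3] proved that no unital proposal improves on the classical scaling for a single marked item, and left structured problems open. Later work bounded the gap of ergodic quenches [4] and studied adiabatically dressed [5] and irreversible [6] variants.

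The bound of Ref. [3] concerns one call to the device followed by one acceptance test, and a slightly different chain avoids it. Run Grover search to obtain a candidate $z$, and make a Metropolis–Hastings move that proposes $z$ with probability $1/2$ and a uniform configuration otherwise. The gap is at least $1/2$ when $z$ is the marked item. Moreover, $\pi$ is stationary for every $z$, so this chain needs no symmetry of the errors. This suggests that repeated calls, randomized circuits or a better acceptance rule might remove the symmetry assumption from any quantum-enhanced chain while keeping its speedup.

Here we show that no black-box method can do this. We give instances on which the quench of Eq. (2) has a constant gap, while every polynomial-cost chain that tolerates worst-case heralded loss mixes at the classical exponential rate.

Known limits on error mitigation [7, 8] use the decay of distinguishability under noise. In our construction an entire step is error-free with probability at least $1-\epsilon$, and every failure is announced. The closest idea we know is Cleve's theorem that an aborting party can bias a shared coin [9]. That party remembers the conversation, whereas our device has no memory. Our proofs use the hybrid argument of Refs. [10, 11], and we hide random states in a black box as in Ref. [12].

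*Hybrid Chains.* An instance consists of $H_c$, with integer energies, and possibly a mixing term $H_{\rm mix}$. A classical controller holds the current configuration $x$. It makes a randomized, adaptive sequence of calls and then outputs the next configuration $y$. It learns about the instance only through these calls, which are of two kinds.

A *read* returns one matrix element of $H_c$ or $H_{\rm mix}$ exactly, and counts as one query.

A *circuit* starts from a fixed state on any number of qubits, applies arbitrary gates and at least one query, and ends with a measurement. A query here is either the gate $|x,e\rangle\mapsto|x,e\oplus H_c(x)\rangle$ or an analog evolution
$$
\exp\!\Big[-i\Big(A+\tfrac1N H_c\otimes B+\tfrac1N H_{\rm mix}\otimes B'\Big)\Big]. \tag{3}
$$
The controller chooses the Hermitian operators $A,B,B'$, subject to $\|B\|,\|B'\|\le1$.

Let $T_b$ be the number of queries in call $b$, and let $R(a|b)$ be the probability of reply $a$. The chain has *cost* $T$ if $\sum_bT_b\le T$ in every step, whatever the replies. Since ancillas are allowed, the model includes non-unital channels. A *sampler* of cost $T$ is the same procedure run once from a fixed configuration. A chain run for many steps is an example.

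For a transition matrix $P$, write $E(S_1,S_2)=\sum_{x\in S_1,y\in S_2}\pi(x)P(x,y)$. The bottleneck ratio of a set $K$ with $\pi(K)\le1/2$ is
$$
\Lambda=\frac{E(K,K^c)}{\pi(K)\pi(K^c)}. \tag{4}
$$
If $P$ is reversible with respect to $\pi$, its spectral gap obeys $\delta\le\Lambda$. If $\pi$ is merely stationary, the time to mix to total variation distance $1/4$ is still at least $1/(4\Lambda)$ [13].

*Heralded Loss.* A lossy device never alters an outcome, but it may discard one and report the symbol $\perp$. A *loss pattern of rate $\epsilon$* is a family of reply distributions with
$$
\tilde R(a|b)\le R(a|b)\quad(a\neq\perp),\qquad \tilde R(\perp|b)\le\epsilon \tag{5}
$$
for every circuit $b$. Reads are never lost. The same pattern acts independently on every call, so the lossy process is again a Markov chain, with transition matrix $\tilde P$.

The *bias* $\eta(\epsilon)$ is the total variation distance from $\pi$ to the nearest stationary distribution of $\tilde P$, in the worst case over instances and loss patterns of rate $\epsilon$. A chain is *loss-resilient* if $\eta(\epsilon)=0$ for some $\epsilon>0$.

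A loss-resilient chain in fact has $\eta(\epsilon)=0$ for every $\epsilon$. Under the pattern $(1-\theta)R+\theta\tilde R$, the vector $\pi\tilde P-\pi$ is a polynomial in $\theta$. It vanishes for small $\theta>0$, and therefore at $\theta=1$.

*Hidden Well Sampling.* Let $N\ge50$ be even, and put $M=2^{N/2}$ and $L=N/2-1$. Read configurations as integers and divide them into levels
$$
V_0=\{0\le x<2M\},\qquad V_\ell=\{2^\ell M\le x<2^{\ell+1}M\}\quad(1\le\ell\le L).
$$
Choose distinct configurations $k_1,\dots,k_M$ uniformly from $V_L$. We call them wells and denote their set by $K$. Define
$$
H_c(x)=\begin{cases}0,&x\in K,\\ 2\ell,&x\in V_\ell\setminus K,\end{cases}\qquad \beta=\ln2. \tag{6}
$$
Then $3M\le\mathcal Z\le4M$ and $1/4\le\pi(K)\le1/3$. The intermediate levels remove the entropic bottleneck found in Ref. [3].

Independently, choose Haar-random real orthonormal vectors $\psi_1,\dots,\psi_M$ supported on $V_0$. The mixing term is $H_{\rm mix}=NG$, where
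$$
G=G_0+\sum_{j=1}^M\Big(|k_j\rangle\langle\psi_j|+|\psi_j\rangle\langle k_j|\Big). \tag{7}
$$
The fixed real symmetric matrix $G_0$ couples adjacent levels only. Its block between $V_{\ell-1}$ and $V_\ell$ consists of $|V_{\ell-1}|$ rows of the orthogonal Walsh–Hadamard matrix of order $|V_\ell|$. Below, $\mathbb E$ averages over instances, and $\Lambda$ is the bottleneck ratio of $K$ for the loss-free chain.

**Theorem 1.**

(a) *On every instance, the Metropolis chain with proposal (2), $h=1$ and $t=1/(200N)$ has cost $3$ and gap $\delta\ge10^{-7}$.*

(b) *Every hybrid chain of cost $T$ satisfies*
$$
\mathbb E\Lambda\le3\epsilon+1100\,T^2\,\frac{\eta(\epsilon)}{\epsilon}\qquad\text{whenever}\qquad 96NT^2\,2^{-N/2}\le\epsilon\le1. \tag{8}
$$
*In particular, every loss-resilient chain of cost $T$ has*
$$
\mathbb E\Lambda\le288\,NT^2\,2^{-N/2}. \tag{9}
$$

(c) *Let $\epsilon$ lie in the range of Eq. (8). For every sampler of cost $T$, some instance and some loss pattern of rate $\epsilon$ put its output at total variation distance at least $\epsilon/(800T^2)$ from $\pi$.*

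The Metropolis chain with uniform proposals uses no circuits, so it is loss-resilient. Its gap is $1/(2^N\max_x\pi(x))\ge3\cdot2^{-N/2}$ [14]. The exponent in Eq. (9) is therefore optimal, and it equals the classical exponent. Part (a) is derived in Appendix A.

*One-Way Bottlenecks.* Since the quench mixes rapidly, parts (b) and (c) cannot follow from a bottleneck shared by all chains. We instead use loss to make a small set of wells almost impossible to enter, while barely changing the probability of leaving it.

The loss cannot simply discard outcomes that name one of these wells, because a circuit may encode its output in any way. We discard the part of the reply distribution that would be unlikely if those wells did not exist.

**Lemma 2.** *Fix an instance, a cost $T$ and $0<\epsilon\le1$, and put $q_*=\epsilon/(8T^2)$. For each call $b$, let $R^\circ(\cdot|b)$ be a distribution and $q(b)\in[0,1]$ a number with*
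$$
\sum_a\Big(\sqrt{R(a|b)}-\sqrt{R^\circ(a|b)}\Big)^2\le4T_b^2\,q(b). \tag{10}
$$
*Assume $q(b)\in\{0,1\}$ for reads. In the reference run, the controller receives $\perp$ from circuit $b$ with probability $T_b/(T+2T_b)$, and all other replies are drawn from $R^\circ$.*

*There is a loss pattern with $\tilde R(\perp|b)\le\epsilon T_b/T$ such that, for every starting point $x$ and every set $J$,*
$$
\tilde P(x,J)\le e^2\,\mathbb E_{\rm ref}\Big[\mathbf 1\{y\in J\}+8T\sum_bT_b\,q(b)\,\mathbf 1\{q(b)>q_*\}\Big]. \tag{11}
$$
*Here $y$ is the output of the reference run from $x$, and the sum is over its calls.*

*Proof.* Let $b$ be a circuit and $\kappa=T_b/T\le1$. Define the excess
$$
X(a|b)=\max\{0,\,R(a|b)-(1+\kappa)R^\circ(a|b)\}.
$$
The inequality $u^2\le(1+\kappa)v^2+(1+\kappa^{-1})(u-v)^2$ and Eq. (10) give
$$
\sum_aX(a|b)\le\frac2\kappa\,4T_b^2q(b)=8TT_b\,q(b).
$$
If $q(b)\le q_*$, let the device lose exactly this excess. The loss probability is then at most $\epsilon\kappa$. If $q(b)>q_*$, let it lose nothing.

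In both cases $\tilde R=R_1+R_2$, where $R_1,R_2\ge0$,
$$
R_1(a|b)\le(1+\kappa)R^\circ(a|b)+\kappa\,\mathbf 1\{a=\perp\},
$$
and $R_2$ has mass at most $8TT_b\,q(b)\mathbf 1\{q(b)>q_*\}$. Thus $R_1$ is at most $1+2\kappa$ times the reply distribution of the reference run. A read has a decomposition with the same two properties: take $R_1=R=R^\circ$ if $q(b)=0$, and $R_2=R$ if $q(b)=1$.

Along any history, $\prod_b(1+2T_b/T)\le e^2$. Histories that use only $R_1$ and end in $J$ are therefore bounded by the first term of Eq. (11). Histories that first use $R_2$ at the $i$th call are bounded by the $i$th term of the sum. ∎

We apply the lemma with $J=\{k_1,\dots,k_m\}$, where
$$
m=\Big\lfloor\frac{\epsilon M}{96T^2}\Big\rfloor. \tag{12}
$$
The range of $\epsilon$ ensures $m\ge N$, and hence $m\ge\epsilon M/(100T^2)$.

The reference instance is obtained by deleting the pairs $(k_j,\psi_j)$ with $j\le m$ from Eqs. (6) and (7). Let $R^\circ$ be its reply distribution and $\pi^\circ$ its Boltzmann distribution. Appendix B shows that the resulting loss pattern satisfies
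$$
\mathbb E\big[\tilde P(x,J)\,\big|\,\text{retained pairs}\big]\le600\,T^2m\,2^{-N}\le\frac{\epsilon}{8}\,\frac mM \tag{13}
$$
for every $x$. The randomness of the $\psi_j$ is essential here. It prevents the controller from aiming a circuit at the deleted wells, so a small loss suffices to hide them.

*Proof of Theorem 1(b) and (c).* Let $\tilde E$ denote the flow of the lossy chain, weighted by $\pi$. Deleting wells decreases the partition function, so $\pi(x)\le\pi^\circ(x)$ for $x\notin J$. As $\pi^\circ$ depends only on the retained pairs, Eq. (13) gives
$$
\mathbb E\tilde E(J^c,J)\le\frac\epsilon8\,\frac mM. \tag{14}
$$

From any starting point, a step suffers a loss with probability at most $\epsilon$, because $\sum_b\epsilon T_b/T\le\epsilon$. Hence
$$
\tilde E(J,J^c)\ge E(J,K^c)-\epsilon\pi(J).
$$
The pairs are exchangeable and the instance does not depend on their order, so $\mathbb EE(J,K^c)=(m/M)\,\mathbb EE(K,K^c)$. Using $\pi(K)\pi(K^c)\ge3/16$ and $\pi(J)\le m/(3M)$, we find
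$$
\mathbb E\tilde E(J,J^c)\ge\frac mM\Big(\frac3{16}\mathbb E\Lambda-\frac\epsilon3\Big). \tag{15}
$$

The lossy chain has a stationary distribution within $\eta(\epsilon)$ of $\pi$. Therefore
$$
\tilde E(J,J^c)-\tilde E(J^c,J)=\pi(J)-(\pi\tilde P)(J)\le2\eta(\epsilon).
$$
Combining these three bounds gives
$$
\frac3{16}\mathbb E\Lambda\le\frac{11}{24}\epsilon+200\,T^2\,\frac{\eta(\epsilon)}\epsilon,
$$
which implies Eq. (8). For Eq. (9), take $\epsilon=96NT^22^{-N/2}$. If this exceeds one, Eq. (9) holds because $\Lambda\le3/2$.

Finally, $\pi(J)\ge m/(4M)$, while by Eq. (13) a lossy sampler outputs an element of $J$ with average probability at most $m/(8M)$. The difference is at least $\epsilon/(800T^2)$, which proves (c). ∎

*Cost of Precision.* Without loss, the quench chain reaches total variation distance $\eta$ with $O(N+\log(1/\eta))$ queries, by part (a) and the standard mixing bound [13]. With worst-case loss at a fixed rate, part (c) requires $\Omega(\eta^{-1/2})$ queries, until the cost is exponential in $N$.

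A polynomial in $1/\eta$ also suffices, as follows. Run $r$ independent copies of a sampler inside one circuit and output one copy at random. The fraction of copies that land in a given set has variance at most $1/(4r)$. By Cauchy–Schwarz, conditioning on no loss shifts its mean by at most $\sqrt{\epsilon/r}$ when $\epsilon\le1/2$. One can take $r=O(\eta^{-2})$ and retry up to $O(\log(1/\eta))$ times. Thus the inverse-polynomial form of part (c) is optimal, although we do not determine the best power of $T$.

*Energy Queries Alone.* Theorem 1 treats the mixing term as a quantum black box. The obstruction to precise sampling persists when only a classical energy function is given.

**Theorem 3.** *There are constants $c,C>0$ and, for all large $N\equiv1\pmod4$, an ensemble of classical Hamiltonians with energies in $\{-N,-1,0,1\}$ and no mixing term, such that the following hold at $\beta=1$.*

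(a) *Without loss, a sampler of cost $O(N^2)$ has average total variation error $2^{-\Omega(N)}$.*

(b) *For every sampler of cost $T$ and every $0<\epsilon\le1$, the error under the worst loss pattern of rate $\epsilon$ for each instance, averaged over instances, is at least*
$$
\frac{c\,\epsilon^2}{N^2T^6}-C\,T^3\,2^{-N/4}. \tag{16}
$$

The proof is in Appendix C. The fast algorithm here is Fourier sampling, not a symmetric quench. The encoding of a sparse set in its Fourier transform is related to Ref. [15]. Randomly perturbing the oracle to show that Fourier samples cannot be reproduced is an idea from Ref. [16], and inspecting heavily queried points goes back to Ref. [17].

*Conclusion.* We have shown that no black-box construction can remove the symmetry assumption from quantum-enhanced Markov chain Monte Carlo and always keep its speedup. On the hidden well problem, a polynomial-cost chain that is unbiased under all sufficiently weak heralded loss has no better exponent than uniform sampling. This holds for non-unital circuits, repeated calls and irreversible chains.

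The bounds concern queries and worst-case loss. They do not exclude mitigation based on a known noise model, or error correction inside the device, which lowers $\epsilon$ itself. It remains open whether Theorem 1 has an analogue with a local mixing term such as the transverse field.

## Appendix A: Gap of the Quench

For a symmetric matrix $Y$ and a real function $\phi$, define
$$
\mathcal D_Y(\phi)=\frac12\sum_{x,y}\min\{\pi(x),\pi(y)\}\,|Y_{xy}|^2\,(\phi(x)-\phi(y))^2 .
$$
For the quench unitary $U$, this is the Dirichlet form of the Metropolis chain. We first show that
$$
\operatorname{Var}_\pi\phi\le48\,\mathcal D_G(\phi). \tag{A1}
$$

Let $X_\ell$ be independent and uniform on $V_\ell\setminus K$, and put
$$
\mu_\ell=4^{-\ell}|V_\ell\setminus K|,\qquad d_\ell^2=\mathbb E\big(\phi(X_\ell)-\phi(X_{\ell-1})\big)^2,
$$
$$
\Sigma=\sum_{\ell\ge1}\mu_\ell d_\ell^2,\qquad W=\sum_j\sum_{v\in V_0}\psi_j(v)^2\big(\phi(k_j)-\phi(v)\big)^2.
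$$
Entries of $G$ between $V_{\ell-1}$ and $V_\ell$ have square $1/|V_\ell|$, and $|V_{\ell-1}|\ge|V_\ell|/2$. Hence
$$
\mathcal Z\,\mathcal D_G(\phi)\ge\Sigma/2+W.
$$

Let $\bar\phi=\mathbb E\phi(X_0)$. We bound $\mathcal Z\operatorname{Var}_\pi\phi\le\sum_xe^{-\beta H_c(x)}(\phi(x)-\bar\phi)^2$ in three parts.

1. By independence, $\operatorname{Var}\phi(X_0)\le d_1^2$. Since $\mu_0=4\mu_1$, level zero contributes at most $4\Sigma$.

2. We have $\sum_v\psi_j(v)^2=1$ and $\sum_j\psi_j(v)^2\le1$. The wells therefore contribute at most $2W+2\sum_{v\in V_0}(\phi(v)-\bar\phi)^2\le2W+8\Sigma$.

3. For $\ell\ge1$, the Jensen, triangle and Cauchy–Schwarz inequalities give
$$
\mathbb E(\phi(X_\ell)-\bar\phi)^2\le\Big(\sum_{i=1}^\ell d_i\Big)^2\le3\sum_{i=1}^\ell(3/2)^{\ell-i}d_i^2.
$$
Since $\mu_\ell\le2^{i-\ell}\mu_i$, these levels together contribute at most $12\Sigma$.

The total is $2W+24\Sigma$, which proves Eq. (A1).

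The even blocks of $G_0$, its odd blocks and the sum in Eq. (7) each have norm one. Thus $\|H_c/N+G\|\le4$. With $\tau=1/200$,
$$
U=I-i\tau(H_c/N+G)+\Delta,\qquad\|\Delta\|\le8\tau^2 .
$$
For $x\ne y$, it follows that $|U_{xy}|^2\ge\tau^2G_{xy}^2/2-|\Delta_{xy}|^2$.

Every row and column sum of $|\Delta_{xy}|^2$ is at most $\|\Delta\|^2$. Centering $\phi$ and using $(u-v)^2\le2u^2+2v^2$ gives $\mathcal D_\Delta(\phi)\le2\|\Delta\|^2\operatorname{Var}_\pi\phi$. Consequently
$$
\mathcal D_U(\phi)\ge\Big(\frac{\tau^2}{96}-128\tau^4\Big)\operatorname{Var}_\pi\phi\ge10^{-7}\operatorname{Var}_\pi\phi .
$$
The holding probability is at least $(1-4\tau)^2>1/2$, so the chain has no negative eigenvalues. One step uses one analog query and two reads. This proves Theorem 1(a).

## Appendix B: Flow into the Deleted Wells

*Hybrid bound.* Define
$$
\Pi_k=\sum_{j\le m}|k_j\rangle\langle k_j|,\qquad \Pi_\psi=\sum_{j\le m}|\psi_j\rangle\langle\psi_j|,\qquad \Pi=\Pi_k+\Pi_\psi .
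$$
Run circuit $b$ on the reference instance. Let $\rho_b$ be the state of the queried register, averaged over the $T_b$ queries. For a digital query we use the state just before it, and for an analog query we average over its duration. Set $q(b)=\operatorname{Tr}\Pi\rho_b$.

The true and reference digital gates differ on a vector $\varphi$ by at most $2\|\Pi\varphi\|$. The same holds for the generators in Eq. (3), because the changes in $H_c/N$ and in $G$ are supported on $\Pi$ and have norm at most one.

Telescope over the queries, using Duhamel's formula for the analog ones. By Cauchy–Schwarz, the final states satisfy
$$
\|\Psi-\Psi^\circ\|^2\le4T_b^2\operatorname{Tr}\Pi\rho_b. \tag{B1}
$$
If $\Gamma_a$ are the measurement projectors, then $\sum_a(\|\Gamma_a\Psi\|-\|\Gamma_a\Psi^\circ\|)^2\le\|\Psi-\Psi^\circ\|^2$. This gives Eq. (10).

For a read, set $q(b)=1$ if the row or column lies in $J$, and $q(b)=0$ otherwise. Equation (10) again holds.

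*Averaging.* Condition on the retained pairs. The reference run is then independent of the deleted pairs, so we may also condition on its calls and its output.

The set $J$ is uniform among the $m$-subsets of at least $2^N/4$ configurations. Hence $y\in J$ has probability at most $4m2^{-N}$, and $q_k=\operatorname{Tr}\Pi_k\rho_b$ has mean at most $4m2^{-N}$. A read has $q(b)=1$ with probability at most $8m2^{-N}$.

The operator $\Pi_\psi$ is a uniformly random rank-$m$ projector in a real space of dimension $d=M+m$. For a unit vector $v$ in that space, $\|\Pi_\psi v\|^2$ has the beta distribution with moments
$$
\mathbb E\|\Pi_\psi v\|^{2r}=\prod_{i=0}^{r-1}\frac{m+2i}{d+2i}\le\frac{\mathbb E(\chi_m^2)^r}{M^r},
$$
where $\chi_m^2$ is a chi-squared variable with $m$ degrees of freedom. Thus
$$
\mathbb E\,e^{M\|\Pi_\psi v\|^2/4}\le\mathbb E\,e^{\chi_m^2/4}=2^{m/2}.
$$
The bound extends to every real unit vector by projecting it onto that space.

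Because $\Pi_\psi$ is real and symmetric, $q_\psi=\operatorname{Tr}\Pi_\psi\rho_b$ equals $\operatorname{Tr}\Pi_\psi\operatorname{Re}\rho_b$. This is a convex combination of terms $\|\Pi_\psi v\|^2$ with $v$ real. The Jensen and Markov inequalities give
$$
\Pr[q_\psi>6m/M]\le2^{m/2}e^{-3m/2}\le e^{-m}\le2^{-N}.
$$

Equation (12) implies $6m/M\le q_*/2$. If $q(b)>q_*$ and $q_\psi\le q_*/2$, then $q(b)\le2q_k$. Every call therefore satisfies
$$
\mathbb E\big[q(b)\mathbf 1\{q(b)>q_*\}\big]\le8m2^{-N}+2^{-N}\le9m2^{-N}.
$$
The average of Eq. (11) is at most $e^2(4+72T^2)m2^{-N}\le600T^2m2^{-N}$. The second inequality in Eq. (13) follows from $2^N=M^2$, $T^2/M\le\epsilon/(96N)$ and $N\ge50$.

## Appendix C: Proof of Theorem 3

*The ensemble.* Put $n=N-1$ and, in this appendix, $M=2^{n/4}$. Draw $k_1,\dots,k_M$ independently and uniformly from $\{0,1\}^n$. For $I\subseteq\{1,\dots,M\}$, let $g_I(0)=0$ and
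$$
g_I(u)=\frac1{4\sqrt{nM}}\sum_{j\in I}(-1)^{u\cdot k_j}\qquad(u\neq0).
$$
For each fixed $I$, Hoeffding's inequality and a union bound give
$$
\max_u|g_I(u)|\le\tfrac12\sqrt{|I|/M} \tag{C1}
$$
except with probability $2^{1-n}$.

Write $g$ for the function with $I=\{1,\dots,M\}$. Draw independent signs $F(u)=\pm1$ with mean $g(u)$. Here and below, a prescribed mean is clipped to $[-1,1]$ if necessary. Define
$$
H_c(0,u)=F(u),\qquad H_c(1,z)=-N\,\mathbf 1\{z\in\{k_1,\dots,k_M\}\}.
$$
The $k_j$ are distinct except with probability $2^{-n/2}$. The configurations other than the wells $(1,k_j)$ have total Boltzmann probability $O((2/e)^n)$.

*Sampling without loss.* Two queries and Hadamard gates produce an outcome $z$ with probability $\hat F(z)^2$, where
$$
\hat F(z)=2^{-n}\sum_uF(u)(-1)^{u\cdot z}.
$$
Suppose the $k_j$ are distinct and Eq. (C1) holds for $g$. Then $\hat F(k_j)$ has mean $(1-M2^{-n})/(4\sqrt{nM})$. By Hoeffding's inequality, all $M$ of these coefficients lie within $2\sqrt n\,2^{-n/2}$ of that mean, except with probability $2Me^{-2n}$.

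Each well is then returned with probability $(1\pm2^{-\Omega(n)})/(16nM)$. Repeat the circuit $16n^2$ times, test each outcome with a read, and output the first well found. All trials fail with probability $2^{-\Omega(n)}$. This proves (a).

*Separating the first $m$ wells.* Set
$$
m=\Big\lfloor M\Big(\frac{\epsilon}{48nT^3}\Big)^2\Big\rfloor,\qquad\gamma=\sqrt{m/M},\qquad\theta=6T\gamma,\qquad s=n/4.
$$
If $m=0$, Eq. (16) is negative for $C$ large enough, so assume $m\ge1$. These choices give $\gamma\le1/2$, $\theta\le1$ and $2s\theta\le q_*/2$. Let $I=\{1,\dots,m\}$ and $J=\{(1,k_j):j\in I\}$.

Draw independent signs $F_0(u)$ with mean $g_{I^c}(u)/(1-\gamma)$ and $F_1(u)$ with mean $g_I(u)/\gamma$. Let a set $Z$ contain each $u$ independently with probability $\gamma$. Put $F=F_1$ on $Z$ and $F=F_0$ elsewhere.

When Eq. (C1) holds for $I$ and $I^c$, no clipping occurs and $F$ has the required law. Using this description therefore changes the average error by $O(2^{-n})$. Note that $F_0$, $Z$ and the wells with $j>m$ are jointly independent of $k_1,\dots,k_m$.

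*The reference replies.* For each call $b$ separately, start from the Hamiltonian with signs $F_0$ and only the wells with $j>m$. Repeat the following two steps.

1. Compute $\rho_b$ for the current Hamiltonian, as in Appendix B. For a read, $\rho_b$ is the basis state being read.

2. If some point $(0,u)$ not yet inspected in this call has weight at least $\theta$ in $\rho_b$, inspect the first such point. If $u\in Z$, replace its sign by $F_1(u)$.

Stop when no such point remains. The final Hamiltonian defines $R^\circ(\cdot|b)$ and $\rho_b$. This definition does not refer to earlier calls, so the loss pattern built from it is memoryless.

The final Hamiltonian differs from the true one only on $J$ and on the uninspected points of $Z$. Let $q_J(b)$ and $q_Z(b)$ be the weights of these two sets in $\rho_b$, and put $q=q_J+q_Z$. Equation (B1), with $\Pi$ the projector onto both sets, gives Eq. (10). Reads have $q\in\{0,1\}$, so Lemma 2 applies.

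*Few signs are replaced.* Follow the reference run, revealing whether $u\in Z$ when $u$ is first inspected. Until $s$ distinct points of $Z$ have been found, each call passes through at most $s$ Hamiltonians and inspects at most $1/\theta$ points for each. There are at most $Ts/\theta$ such inspections in total. The probability of finding $s$ points of $Z$ is thus at most
$$
(eT\gamma/\theta)^s\le2^{-s}.
$$

Consider a call whose inspections end before this happens. Each point not inspected in this call has weight below $\theta$. Points of $Z$ found in earlier calls therefore contribute at most $s\theta$ to $q_Z$.

Points that have never been inspected still belong to $Z$ independently. Their contribution $q'$ satisfies
$$
\mathbb E\,e^{q'/\theta}\le e^{(e-1)\gamma/\theta}\le2,
$$
so it exceeds $s\theta$ with probability at most $2e^{-s}$.

Call the run good if it finds fewer than $s$ points of $Z$ and every call has $q_Z\le q_*/2$. We have shown that a run is good except with probability $2^{-s}+2Te^{-s}\le3T2^{-s}$.

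*The wells stay hidden.* The bracket in Eq. (11) is always at most $9T^2$. On a good run it is at most
$$
Y=\mathbf 1\{y\in J\}+16T\sum_bT_b\,q_J(b).
$$
Fix $F_0$, $Z$, the wells with $j>m$, and the random numbers used by the controller and in drawing replies. The run then depends on $k_1,\dots,k_m$ only through the revealed signs $F_1(u)$. There are at most $2^s$ possible runs that reveal fewer than $s$ signs.

Each of these runs has a fixed output and fixed states $\rho_b$, so its value of $Y$, averaged over $k_1,\dots,k_m$, is at most $17T^2m2^{-n}$. Summing over them and using Lemma 2 gives
$$
\mathbb E\tilde P(x,J)\le e^2\big(27T^32^{-s}+17T^2m\,2^{s-n}\big)=O(T^32^{-n/4}).
$$

When the wells are distinct,
$$
\pi(J)\ge\frac m{2M}\ge\frac12\Big(\frac\epsilon{48nT^3}\Big)^2-2^{-n/4}.
$$
The total variation error is at least $\pi(J)-\tilde P(x,J)$. Averaging proves Eq. (16). ∎
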